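# How smooth must the design be for learning non-monotone optimal treatment regimes?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the treatment difference is a twice differentiable, possibly non-monotone function of a single index, the optimal treatment regime can be identified at the rate $n^{-2/5}$. We determine when this rate survives if only the optimal regime, and not the treatment difference, has the index structure. Suppose that the treatment difference has Hölder smoothness $s>1$ in $d$ covariates, and that the covariate density and the propensity score have smoothness $a>0$. We prove that the one-dimensional rate $n^{-s/(2s+1)}$ is attainable, up to logarithms, if and only if
$$a\ \ge\ \frac{(s-1)(d-2s-1)}{d+2}.$$
The condition is necessary even if the outcome regression of the non-treated group is known together with either the density or the propensity score. Sufficiency is shown by a new doubly robust value search that adapts to $s$ and $a$. We also find the minimax rate in a range below the threshold, the number of records without outcomes that compensates for a rougher design, and the threshold for curved decision boundaries. The results cover Manski's binary response model.

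## 1. Introduction

A treatment that helps one patient may harm another, and an individualized treatment regime uses the covariates to decide who is treated. The patients who benefit need not lie at one end of a risk score. They may occupy an intermediate range, or both extremes. We study how quickly such a non-monotone regime can be learned at a single decision point.

Q-learning and A-learning (Murphy, 2003; Qian and Murphy, 2011) derive the regime from a model for the outcome or for the treatment difference. Fan et al. (2017) take the difference to be a monotone function of an index and locate the treatment threshold at the rate $n^{-1/3}$. Ghosh, Ma, Zhu and Wang (2021) replace monotonicity by two derivatives and obtain $n^{-2/5}$, with estimating equations that tolerate an incorrect propensity score or outcome model. Their analysis requires the whole treatment difference to be a function of the index. This is much stronger than requiring an index to determine the best treatment, because the size of the benefit may vary with other covariates.

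Value search (Zhang et al., 2012) restricts only the regime. For linear regimes it is a version of the maximum score method of Manski (1975), which has the rate $n^{-1/3}$ (Kim and Pollard, 1990). Horowitz (1992) smooths the criterion and reaches $n^{-s/(2s+1)}$, a rate that cannot be improved (Horowitz, 1993). He assumes that the conditional density of the index has $s-1$ derivatives. Two-stage methods reach the same rate for a uniform design when $d<s+2$ (Gao and Xu, 2022), and for a bounded design when $d<s$ (Chen, Gao and Wen, 2025). These conditions are sufficient, but they do not tell us how much regularity the design must have. The question matters in observational studies, where the design includes an unknown propensity score.

In this paper we give a necessary and sufficient condition over Hölder classes. For $s=2$ it is $a\ge(d-5)/(d+2)$. With six or more covariates, therefore, no method retains the rate $n^{-2/5}$ when the propensity score is arbitrary and the single-index difference model fails, even if the outcome model of the non-treated group is exactly right. Our estimator corrects a smoothed value criterion using cubes that are smaller than the typical distance between observations. This finer resolution produces the denominator $d+2$, and the lower bound shows that it gives the exact threshold.

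Several of our tools come from earlier work. Corrections below the sample spacing appear in the higher-order estimators of Robins et al. (2008). Lower bounds with correlated random signs were developed by Robins et al. (2009) and localized by Kennedy et al. (2024). Aronow and Lopatto (2026) study variance estimation under a rough design. Like them, we use polynomial corrections of short differences, overlapping bumps whose squares sum to one, and a count of connected clusters. Hou and Li (2026) examine design smoothness for the treatment difference at a point. Determinant weights that remove the bias of least squares are familiar from volume sampling (Dereziński and Warmuth, 2018), and our bandwidth rule follows Goldenshluger and Nemirovski (1997).

Section 2 describes the model and the algorithm. Section 3 states the theory, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

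## 2. Model and Estimation

Let $X\in[0,1]^d$, $d\ge2$, have density $g$. Let $A\in\{0,1\}$ be the treatment and $Y_0,Y_1\in[-1,1]$ the potential outcomes.

**Assumption 1.** The observed outcome is $Y=AY_1+(1-A)Y_0$.

**Assumption 2.** Given $X$, the treatment is independent of $(Y_0,Y_1)$.

We observe independent copies $(X_i,A_i)$ for $i\le N$, and the outcomes $Y_i$ for $i\le n$, where $N\ge n$. The usual setting is $N=n$. Write
$$\tau(x)=E(Y_1-Y_0\mid X=x),\quad \mu(x)=E(Y_0\mid X=x),\quad \pi(x)=P(A=1\mid X=x).$$
A regime is the set $D$ of covariate values that receive treatment, and $D_0=\{\tau>0\}$ is optimal. We measure the error of $D$ by the volume $|D\triangle D_0|$ and by the regret
$$R(D)=\int_{D\triangle D_0}|\tau|\,g .$$
Our main model is that, up to a null set,
$$D_0=\Big\{x:\ \pm\prod_{k=1}^m(\beta^{\rm T}x-\zeta_k)>0\Big\},\qquad \|\beta\|=1, \tag{1}$$
with unknown sign, index $\beta$ and roots $\zeta_k$. Roots may lie outside the range of the index, so $m$ is only an upper bound on their number. Model (1) holds if $\tau(x)=Q(\beta^{\rm T}x)$ and $Q$ has at most $m$ roots, but it restricts only the sign of $\tau$.

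Let $\tilde\pi$ and $\tilde\mu$ be working models, which we treat as fixed functions. They may have been fitted on separate data. Following Ghosh et al. (2021), put
$$Z=\frac{\{A-\tilde\pi(X)\}\{Y-\tilde\mu(X)\}}{\tilde\pi(X)\{1-\tilde\pi(X)\}},\qquad q=\frac{g\pi}{\tilde\pi}.$$
Assumptions 1 and 2 give
$$g\,E(Z\mid X=\cdot)=q\tau+g\,\frac{(\pi-\tilde\pi)(\mu-\tilde\mu)}{\tilde\pi(1-\tilde\pi)}. \tag{2}$$

Smoothing $Z$ with a kernel $K_h$ thus targets $\int K_h(x,u)\tau(u)q(u)\,du$. If $q$ has smoothness $a$, the zeros of this function can lie at distance $h^{1+a}$ from those of $\tau$, however smooth $\tau$ is. We instead target
$$\int K_h(x,u)\{\tau(u)+P(x)-P(u)\}\,q(u)\,du,$$
where $P$ is a local polynomial approximation of $\tau$. If $P$ were equal to $\tau$, this would be a multiple of $\tau(x)$.

We use three nested dyadic partitions of $[0,1]^d$, into cubes of sides $h\le r\le\delta$. The $\delta$-cubes are called blocks. Fix an integer $\ell\ge\max(s,a)$. Let $K_h(x,y)$ be the kernel of the $L_2$ projection onto piecewise polynomials of degree at most $2\ell$ on the $h$-cubes. Let $J_r(x,y)$ be the corresponding kernel for degree $\ell$ on the $r$-cubes. On a block $\Omega$, let $\phi$ be a basis of the polynomials of degree at most $\ell$ that is orthonormal for the uniform distribution, and let $p$ be its length.

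Each observation $(X,Z)$ with $X\in\Omega$ receives companions $U,U',U_1,\dots,U_{p+\ell}$ in the same block. We call them *ideal* if, given $(X,Z)$, they are independent with density $q_\Omega=q/\int_\Omega q$ on $\Omega$. Define
$$\hat G=\sum_{j=1}^p\phi(U_j)\phi(U_j)^{\rm T},\qquad \hat\varrho(y)=\delta^d\sum_{k=0}^{\ell}\prod_{j=1}^{k}\{1-\phi(y)^{\rm T}\phi(U_{p+j})\},$$
and $\Gamma(x,y)=\{J_r(x,y)-J_r(U,y)\}\hat\varrho(y)$. The function $\hat\varrho$ estimates $1/q_\Omega$. With adj denoting the adjugate matrix, set
$$\begin{aligned}
W(x)={}&\det\hat G\,\{K_h(x,X)+K_h(x,U)\Gamma(x,X)\}\\
&+K_h(x,U)\,\phi(X)^{\rm T}\operatorname{adj}\hat G\,\big[\phi(x)-\phi(U)-\Gamma(x,U')\{\phi(U')-\phi(x)\}\big].
\end{aligned}\tag{3}$$
This function vanishes outside $\Omega$. Write $\Delta=\|(\pi-\tilde\pi)(\mu-\tilde\mu)\|_\infty$ and
$$\mathcal B_h=\Delta+h^s+h^{1+a}(r^{s-1}+\delta^{s-1+a}).$$

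**Proposition 1.** *Assume Conditions (C1)–(C3) of Section 3. If the companions are ideal and $\delta$ is small enough, there is a function $w$ with $c\le w\le C$ such that*
$$|E\{ZW(x)\}-w(x)\tau(x)|\le C\mathcal B_h\quad\text{for all }x.$$

A positive weight does not change the optimal regime, so $w$ need not be estimated. Let $\mathcal D_n$ be a finite class of regimes and let $M\ge\log(n|\mathcal D_n|)$.

**Algorithm:**

*Step 1.* Put $n_0=\lfloor n/\log n\rfloor$ and compute $Z_1,\dots,Z_{n_0}$.

*Step 2.* Independently retain each $X_i$, $n_0<i\le N$, with probability $A_i(\inf\tilde\pi)/\tilde\pi(X_i)$.

*Step 3.* Let $\mathcal H$ be the set of powers of two in $[1/n,1/\log n]$. For each $h\in\mathcal H$, let $\delta$ and then $r$ be the smallest powers of two with
$$\delta\ge\max\{h,(N^{-1}\log^2n)^{1/d}\},\qquad r^{d+2}\ge h^2\delta^d. \tag{4}$$
Separately for each $h$, give observations $1,\dots,n_0$ in turn the next $p+\ell+2$ unused retained covariates in their block as companions. If a block runs out, stop and return any regime.

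*Step 4.* For $D\in\mathcal D_n$, compute $\hat V_h(D)=n_0^{-1}\sum_{i\le n_0}Z_i\int_DW_i(x)\,dx$.

*Step 5.* With $\lambda_h=M\log^2n/(nh)$, form
$$\mathcal C_h=\{D\in\mathcal D_n:\ \hat V_h(D)\ge\max_{\mathcal D_n}\hat V_h-\lambda_h\}.$$

*Step 6.* Find the largest $\hat h\in\mathcal H$ for which $\bigcap_{h\le\hat h}\mathcal C_h$ is nonempty, and return an element $\hat D$ of this intersection.

The second inequality in (4) controls the variance. Using only the points that fall in a given $r$-cube inflates the variance of the correction by $(\delta/r)^d$. Because the correction is a difference over a distance of order $h$, its variance is also reduced by $(h/r)^2$. Our choice of $r$ balances the two factors.

## 3. Theoretical Properties

Let $\|f\|_s$ denote the Hölder norm. It bounds the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constant of those of order $k$. Throughout, $c$ and $C$ are positive constants that depend only on the fixed parameters, and $n$ is sufficiently large.

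**Regularity Conditions:**

**(C1)** For some $s>1$, $\|\tau\|_s\le L$, and $|\tau|+|\nabla\tau|\ge1/L$ everywhere.

**(C2)** For some $a>0$, $\|g\|_a\le L$ and $\|\pi\|_a\le L$. Also, $g$, $\pi$ and $1-\pi$ are at least $1/L$.

**(C3)** The function $\tilde\pi$ satisfies the same bounds as $\pi$, $|\tilde\mu|\le1$, and $\Delta\le Ln^{-s/(2s+1)}$.

**(C4)** Either (1) holds, and we put $\rho=0$, or, writing $x=(x_1,z)$, up to a null set
$$D_0=\Big\{x:\ \pm\prod_{k=1}^m\{x_1-\Phi_k(z)\}>0\Big\},\tag{5}$$
where $0<\Phi_1<\dots<\Phi_m<1$ and $\|\Phi_k\|_b\le L$ for some $b\ge s$. In this case we put $\rho=(d-1)/b$.

Condition (C1) is a multivariate form of the simple-root condition of Ghosh et al. (2021). The bound on $\Delta$ in (C3) expresses double robustness, since it holds when either working model is uniformly accurate to order $n^{-1/2}$. The second case of (C4) allows curved boundaries.

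**Lemma 1.** *Under (C1), every measurable subset $E$ of a dyadic cube of side $h\le1$ satisfies $|E|^2\le Ch^{d-1}\int_E|\tau|$. In particular, under (C1) and (C2), $|D\triangle D_0|^2\le CR(D)$.*

**Lemma 2.** *Assume (C1)–(C3) and (4), and let the companions be ideal. For every regime $D$, the variable $T=|Z|\int_{D\triangle D_0}|W|$ satisfies $T\le C/h$ and $E(T^2)\le CR(D)/h$.*

To state the rates, define
$$B_0(h)=h^s,\qquad B_1(h)=h^{1+a}(h^2/N)^{\frac{s-1}{d+2}},\qquad B_2(h)=h^{1+a}N^{-\frac{s-1+a}{d}},$$
and let $\epsilon_j$ be the value of $\epsilon$ that solves
$$\epsilon=B_j(h),\qquad nh\epsilon^{2+\rho}=1. \tag{6}$$
In particular $\epsilon_0=n^{-s/(2s+1+s\rho)}$, which is the one-dimensional rate when $\rho=0$.

**Theorem 1.** *Assume (C1)–(C3).*

*(i) For any finite class $\mathcal D_n$, with probability at least $1-1/n$ we have $R(\hat D)\le C\lambda_h$ for every $h\in\mathcal H$ such that*
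$$\min_{D\in\mathcal D_n}R(D)+\mathcal B_h^2\le\lambda_h/\log n. \tag{7}$$

*(ii) If (C4) also holds, $\mathcal D_n$ and $M$ can be chosen so that*
$$E\,R(\hat D)\le(\log n)^C\max(\epsilon_0,\epsilon_1,\epsilon_2)^2 .$$
*Under model (1), this choice does not depend on $s$ or $a$.*

**Theorem 2.** *Let $L$ be sufficiently large, and take $\tilde\pi\equiv1/2$ and $\tilde\mu\equiv0$. In either case of (C4), every estimator $\hat D$ satisfies*
$$\sup E|\hat D\triangle D_0|\ge c\max(\epsilon_0,\epsilon_1),\qquad \sup E\,R(\hat D)\ge c\max(\epsilon_0,\epsilon_1)^2,$$
*where the suprema are over distributions satisfying (C1)–(C4). These bounds remain valid in each of the following submodels:*

*(i) $\mu\equiv0$ and $g\equiv1$;*

*(ii) $\mu\equiv0$ and $\pi\equiv1/2$.*

Theorems 1 and 2 give the minimax rate, up to logarithms, whenever $\epsilon_2\le\max(\epsilon_0,\epsilon_1)$. This range contains every case in which the rate $\epsilon_0$ is attainable, which leads to our main result.

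**Theorem 3.** *Consider (C1)–(C4) with $L$ sufficiently large. Let $N=\lceil n^\nu\rceil$ for some $\nu\ge1$, and put $d_0=\nu(2s+1+s\rho)$. The minimax identification error is $\epsilon_0$ and the minimax regret is $\epsilon_0^2$, up to logarithmic factors, if and only if*
$$a\ \ge\ \frac{(s-1)(d-d_0)}{d+2}. \tag{8}$$
*If (8) fails, both are larger by a positive power of $n$, even in the submodels of Theorem 2.*

## 4. Examples

We take model (1), and $N=n$ unless stated otherwise.

### 4.1 The limits of multiple robustness

Suppose that $s=2$ and that $g$, $\mu$ and $\beta$ are known. If $\tau$ is a function of the index, local polynomial regression among the treated gives the rate $n^{-2/5}$, up to logarithms, with no smoothness of $\pi$ (Stone, 1982). If instead $\pi$ is known, inverse weighting by $g\pi$ removes the design from the smoothed criterion. When neither holds, $n^{-2/5}$ requires propensity score smoothness of at least $(d-5)/(d+2)$. This follows from Theorem 2(i), whose proof keeps $\beta$ fixed.

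### 4.2 Rates below the threshold

Solving (6) gives $\epsilon_j=n^{-\gamma_j}$, with
$$\gamma_1=\frac{(1+a)(d+2)+3(s-1)}{(3+2a)(d+2)+4(s-1)},\qquad \gamma_2=\frac{(1+a)d+s-1+a}{(3+2a)d}.$$
For $s=2$ and $d=9$ the threshold is $4/11$, and $\gamma_2\ge\gamma_1$ exactly when $22a^2+41a\ge8$. Hence for $0.18\le a\le4/11$ the minimax rate is $n^{-(14+11a)/(37+22a)}$, up to logarithms. For every $0<a<4/11$, records without outcomes restore $n^{-2/5}$ exactly when $\nu\ge(9-11a)/5$.

As $d\to\infty$, both exponents tend to $(1+a)/(3+2a)$. With many covariates, smoothness of the treatment difference beyond order $1+a$ is therefore of little use.

### 4.3 The binary response model

Suppose that we observe $(X,Y_1)$ with $Y_1=\pm1$, and that $E(Y_1\mid X)$ has the sign of $\beta^{\rm T}X-\zeta_1$. Theorem 1 applies after we simulate a fair treatment assignment and put $Y_0=0$. The proof of Theorem 2(ii) applies directly. Thus (8) is also the exact condition for Horowitz's rate in this model over our Hölder classes.

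## 5. Discussion

We have characterized when a smooth treatment difference allows a non-monotone index regime to be learned at the one-dimensional rate, without an index model for the difference itself.

The threshold is established for all parameter values, but the rate below it is not. When $\epsilon_2$ is the largest of the three rates, which happens for sufficiently small $a$, we only show that the minimax rate lies between $\epsilon_1$ and $\epsilon_2$, up to logarithms. Our upper bound uses smoothness of the design in every direction, whereas Horowitz assumes it only along the index. The lower bound applies to directional classes as well, but their threshold may be higher.

The results are theoretical, and we report no numerical study. We have not optimized the logarithmic factors, and the search over $\mathcal D_n$ is expensive when $d$ is large. Practical implementations and regimes with several decision points are natural subjects for further work.

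## Appendix

### A.1 Proof of Proposition 1

We first record some consequences of rescaling a cube to unit size. We have $|\phi|\le C$, $|K_h|\le Ch^{-d}$ and $|\nabla_xJ_r|\le Cr^{-d-1}$ within cubes. Let $\mathcal P$ be a least squares projection onto polynomials of degree at most $\ell$ on a cube of side $\eta$, with a weight that is bounded above and below. Then $|\mathcal Pf|+\eta|\nabla\mathcal Pf|\le C\|f\|_\infty$. Applying this to Taylor remainders gives
$$|q-\mathcal Pq|\le C\eta^a,\qquad |\nabla(\tau-\mathcal P\tau)|\le C\eta^{s-1}. \tag{A.1}$$
Here we used that $\|q\|_a\le C$ by (C2) and (C3), which also give $c\le q\le C$.

Fix $x$ and its block $\Omega$. The matrix $G=\int\phi\phi^{\rm T}q_\Omega$ has eigenvalues in $[c,C]$. By the Cauchy–Binet formula and independence, a minor of order $k$ of $\hat G$ has mean $\binom pk k!$ times the same minor of $G$. Hence
$$E\det\hat G=p!\det G,\qquad E\operatorname{adj}\hat G=p!\,(\det G)\,G^{-1}.$$

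Put $q_1=\delta^dq_\Omega=1+O(\delta^{\min(a,1)})$, and let $\mathcal P$ be the unweighted projection on $\Omega$. By (A.1) and $\ell\ge a$,
$$q_\Omega\,E\hat\varrho=q_1\sum_{k=0}^\ell(1-\mathcal Pq_1)^k=1-(1-\mathcal Pq_1)^{\ell+1}+O(\delta^a)=1+e,\qquad |e|\le C\delta^a.$$

For bounded $f$, let $\bar f=\phi^{\rm T}G^{-1}\int\phi fq_\Omega$ be its weighted projection. Writing $J_r$ also for the projection operator, define
$$P_f=\bar f+J_r\big[(1+e)\{f-\bar f+\bar f(x)\}\big],$$
$$\Lambda(f)=\int K_h(x,u)\{f(u)+P_f(x)-P_f(u)\}\,q(u)\,du .$$
By (2), $g\,E(Z\mid X=\cdot)=q(\tau+\tau_1)$ with $|\tau_1|\le C\Delta$. Given $X\in\Omega$, the quantities $(X,Z)$, $U$, $U'$, $\hat G$ and $\hat\varrho$ are independent. Taking expectations in (3) therefore gives
$$E\{ZW(x)\}=p!\,(\det G)\,\Lambda(\tau+\tau_1).$$
The map $\Lambda$ is linear and $|\Lambda(\tau_1)|\le C\Delta$.

Since $J_r$ reproduces polynomials, $P_\tau=P+\tau(x)J_re$, where
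$$P=J_r\tau+\bar\tau(x)+J_r\big[e\,\{(\tau-\bar\tau)-(\tau-\bar\tau)(x)\}\big].$$
On the $r$-cube containing $x$, the expression in square brackets is $O(\delta^a\,r\,\delta^{s-1})$ by (A.1). On that cube $P$ is a polynomial, and $v=\tau-P$ satisfies
$$|\nabla v|\le C(r^{s-1}+\delta^{s-1+a}).$$
Now
$$\Lambda(\tau)=\tau(x)\int K_h(x,u)\{1+J_re(x)-J_re(u)\}q(u)\,du+\int K_h(x,u)\{v(u)-v(x)\}q(u)\,du .$$
The first integral is $q(x)+O(\delta^a)$. Multiplied by $p!\det G$, it defines $w(x)\in[c,C]$.

In the second integral, replace $q$ by its Taylor polynomial at $x$. The error is at most $Ch^{1+a}\sup|\nabla v|$. On the $h$-cube containing $x$, the function $v-v(x)$ differs by $O(h^s)$ from a polynomial of degree at most $\ell$ that vanishes at $x$. The product of the two polynomials has degree at most $2\ell$ and vanishes at $x$, so its integral against $K_h(x,\cdot)$ is zero. The second integral is thus $O(\mathcal B_h)$. ∎

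### A.2 Proof of Lemma 1

We show that, within the cube, $|\{|\tau|\le v\}|\le C_1vh^{d-1}$ for all $v>0$. This is trivial for $v>1/(2L)$, so let $v\le1/(2L)$.

Because $s>1$, there is a dyadic constant $h_0$ such that each partial derivative of $\tau$ varies by at most $1/(4L\sqrt d)$ on cubes of side $h_0$. Suppose that $h\le h_0$ and that the cube contains a point with $|\tau|\le v$. By (C1), one partial derivative has constant sign and modulus at least $1/(4L\sqrt d)$ on the whole cube. Fubini's theorem gives the claim. Larger cubes are handled by subdivision.

For $v=|E|/(2C_1h^{d-1})$, at least half of $E$ has $|\tau|>v$. Hence $\int_E|\tau|\ge|E|^2/(4C_1h^{d-1})$. ∎

### A.3 Proof of Lemma 2

Let $\kappa(y)$ be the fraction of the $h$-cube containing $y$ that lies in $D\triangle D_0$. Applying Lemma 1 to each cube gives $\int\kappa^2\le CR(D)/h$.

Let $I(y)$ indicate that $y$ lies in the $r$-cube containing $U$, and put $\Theta=(h/r)(\delta/r)^d$. If $K_h(x,U)\ne0$, then $|\Gamma(x,y)|\le C\Theta I(y)$. It follows from (3) that
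$$T\le C\kappa(X)+C\kappa(U)\big[1+\Theta\{I(X)+I(U')\}\big].$$
By (4), $\Theta\le r/h$ and $\Theta^2(r/\delta)^d\le1$. The first inequality gives $T\le C/h$. Given $U$, each indicator has mean at most $C(r/\delta)^d$. Since $X$ and $U$ have bounded densities, the second inequality gives $E(T^2)\le C\int\kappa^2$. ∎

### A.4 Proof of Theorem 1

*Companions.* Fix $h$. Given their numbers in the blocks, the retained covariates are independent, with density $q_\Omega$ in block $\Omega$. They are also independent of the first $n_0$ records. Extend the list in each block to an infinite independent sequence. Companions taken from the extended lists are ideal, and the summands of $\hat V_h$ are then independent and identically distributed.

Write $g_\Omega=\int_\Omega g$, so that $Ng_\Omega\ge c\log^2n$. Apply Bernstein's inequality to the block of each $X_i$, $i\le n_0$. With probability $1-O(n^{-2})$, each such block contains at most $2n_0g_\Omega+C\log n$ of these observations and at least $cNg_\Omega$ retained covariates. The first number is of smaller order than the second. Thus, with probability $1-o(1/n)$, the extensions are not used for any $h\in\mathcal H$, and we may work with ideal companions.

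*Part (i).* By Proposition 1 and Lemma 1,
$$E\{\hat V_h(D_0)-\hat V_h(D)\}=\int_{D\triangle D_0}w|\tau|+O\{\mathcal B_hR(D)^{1/2}\}.$$
Put $\lambda_h'=M/(n_0h)\le2\lambda_h/\log n$. By Lemma 2 and Bernstein's inequality, the deviation from this mean exceeds $C\{R(D)\lambda'_h\}^{1/2}+C\lambda_h'$ with probability at most $2e^{-3M}$. Therefore, with probability $1-o(1/n)$, for all $D\in\mathcal D_n$ and $h\in\mathcal H$,
$$cR(D)-C(\mathcal B_h^2+\lambda_h')\le\hat V_h(D_0)-\hat V_h(D)\le CR(D)+C(\mathcal B_h^2+\lambda_h'). \tag{A.2}$$

Let $D^\circ$ minimize $R$ over $\mathcal D_n$, and let $h_*$ satisfy (7). Since $\mathcal B_h$ is nondecreasing and $\lambda_h$ is decreasing, (7) holds for all $h\le h_*$. For these $h$, (A.2) gives
$$\max_{\mathcal D_n}\hat V_h-\hat V_h(D^\circ)\le C\lambda_h/\log n\le\lambda_h,$$
so $D^\circ\in\mathcal C_h$. Hence $\hat h\ge h_*$ and $\hat D\in\mathcal C_{h_*}$. In particular, $\hat V_{h_*}(\hat D)\ge\hat V_{h_*}(D^\circ)-\lambda_{h_*}$, and (A.2) yields $R(\hat D)\le C\lambda_{h_*}$.

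*Part (ii).* Put $\epsilon=\max(\epsilon_0,\epsilon_1,\epsilon_2)$. Under (1) we may assume $|\zeta_k|\le\sqrt d$. Let $\mathcal D_n$ consist of the regimes whose index and roots lie in nets of mesh $1/n$. One of them differs from $D_0$ only within $m$ slabs of width $C/n$, so its regret is at most $C/n$.

Under (5), take each boundary from a supremum-norm $\epsilon$-net of the Hölder ball. Such a net has logarithmic cardinality at most $C\epsilon^{-\rho}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $\tau$ is Lipschitz and vanishes on the true boundaries, one of the resulting regimes has regret at most $C\epsilon^2$. In both cases we can take $M=C\epsilon^{-\rho}\log n$.

Distinguishing the cases $\delta=h$ and $\delta>h$ in (4) shows that, for some constant $C_2$,
$$\mathcal B_h\le C\big[\Delta+B_0(h)+(\log n)^{C_2}\{B_1(h)+B_2(h)\}\big].$$
At $h_\epsilon=1/(n\epsilon^{2+\rho})$, every $B_j$ is at most $\epsilon$, because $\epsilon\ge\epsilon_j$. Choose $h\in\mathcal H$ of order $h_\epsilon(\log n)^{-C_2}$. Each $B_j(h)/h$ is increasing, so $\mathcal B_h\le C\epsilon$. Also, $\lambda_h$ is of order $\epsilon^2(\log n)^{C_2+3}$. Thus (7) holds. Since $R$ is bounded and $\epsilon^2\ge1/n$, part (i) proves the claim. ∎

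### A.5 Proof of Theorem 2

By Lemma 1 and Jensen's inequality, it suffices to bound $E|\hat D\triangle D_0|$. We treat submodel (i) first.

*Scales.* Put
$$\epsilon=\max(\epsilon_0,\epsilon_1),\qquad H=\epsilon^{1/s},\qquad h=1/(n\epsilon^{2+\rho})\le H.$$
Let $\sigma=1$ under (1) and $\sigma=\epsilon^{1/b}$ under (5). Then $\sigma\ge H$ and
$$nh\epsilon^2\sigma^{d-1}=1. \tag{A.3}$$
Suppose for now that $\epsilon_1>\epsilon_0$, and put $r=(h^2/N)^{1/(d+2)}$, which tends to zero. We have $h^{1+a}r^{s-1}=\epsilon=H^s$. As $h\le H$ and $a>0$, it follows that
$$\epsilon/h\to0,\qquad H/r\to0,\qquad Nr^d=(h/r)^2\to0 .$$
By (A.3), $\sigma^{d-1}\ge1/(Nr\epsilon^2)\ge r^{d-1}/\epsilon^2$, so $r/\sigma\to0$ as well.

*Construction.* Write $t=x_1-1/2$. Fix a polynomial $Q_1(x_1)$, bounded by $1/2$ on $[0,1]$, such that $tQ_1$ has degree $m$ and $m$ simple roots in $(0,1)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$.

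Under (1), take the single function $\varphi_1\equiv1$. Under (5), take $\varphi_j(z)=\prod_l\chi\{(z_l-z_{jl})/\sigma\}$, with supports inside $[0,1]^{d-1}$ and centers $z_j$ on a grid of spacing $4\sigma$. In both cases there are at least $c\sigma^{1-d}$ functions. For a small constant $c_0\le1$ and a binary vector $\omega$, put
$$f_j=c_0\epsilon\,\chi(t/H)\varphi_j(z),\qquad f_\omega=\sum_j\omega_jf_j,\qquad f=\sum_jf_j,$$
$$\psi=r^{1-s}\{1-\chi(t/h)\}\,\frac{f}{t-f},$$
with $\psi=0$ for $|t|\le h/2$.

Choose a smooth function $\theta$ supported in $[-1,1]^{d-1}$ with $\sum_{k\in\mathbb Z^{d-1}}\theta(z-k)^2=1$, and set $\theta_k(x)=\chi(t/r)\theta(z/r-k)$. Then $\sum_k\theta_k^2=1$ wherever $f>0$. We say that $k$ is attached to $j$ if the supports of $\theta_k$ and $f_j$ meet. Since $r/\sigma\to0$, each $k$ is attached to at most one $j$.

Let $X$ be uniform, $Y_0=0$ and $Y_1=\pm1$. For signs $\eta_k$ and $\xi_k$, put $u=\psi\sum_k\eta_k\theta_k$ and
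$$\pi=\frac{1+u}{2},\qquad \tau=Q_1\,(t-f_\omega)\Big(1+r^{s-1}\sum_k\xi_k\theta_k\Big).$$
Given $\omega$, draw the pairs $(\eta_k,\xi_k)$ independently, with uniform marginals. Take $\xi_k=\eta_k$ if $k$ is attached to some $j$ with $\omega_j=1$, and take the two signs independent otherwise. Let $P_\omega$ be the resulting mixture distribution of the data.

*The conditions hold.* If a function has derivatives of each order $i\le\lceil\alpha\rceil$ bounded by $Cv^{\alpha-i}$, for some $v\le1$, then its $\alpha$-Hölder norm is bounded. The derivatives of $u$ are $O(h^{a-i})$, since $|t-f|\ge h/4$ on its support and $r^{1-s}\epsilon=h^{1+a}$. This gives (C2).

Next, $\tau-tQ_1$ is the sum of $Q_1t\,r^{s-1}\sum_k\xi_k\theta_k$, whose derivatives are $O(r^{s-i})$, and a multiple of $f_\omega$, whose derivatives are $O(H^{s-i})$. Its $s$-Hölder norm is therefore bounded, and it tends to zero uniformly together with its gradient. This gives (C1), and also $|\tau|\le1/2$.

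Condition (C3) holds with $\Delta=0$. Finally, $\tau$ has the sign of $Q_1\cdot(t-c_0\epsilon\sum_j\omega_j\varphi_j)$. Hence (C4) holds, and $D_0$ depends only on $\omega$.

*Reduction to clusters.* Let $\omega$ and $\omega'$ differ only in coordinate $j$. We show that the squared Hellinger distance between $P_\omega$ and $P_{\omega'}$ is at most $Cc_0^2$.

Condition on all covariates, whose distribution is the same under both mixtures. Given the signs, the likelihood of record $i$ relative to the model $\pi=1/2$, $\tau=0$ is
$$L_i=\{1+(2A_i-1)u(X_i)\}\{1+1(i\le n)Y_i\tau(X_i)\}\in[1/4,9/4].$$
Join two records if their covariates are within $2r$ in supremum norm. Different connected components involve different signs, so they are independent under both mixtures. The squared Hellinger distance is at most the sum of those of the components.

*Isolated records.* An isolated record without an outcome has averaged likelihood one. With an outcome, its averaged likelihood is $1+Y_iE\{(1+u)\tau\}(X_i)$, because $Eu=0$ and $Y_i=0$ when $A_i=0$. This does not depend on $\omega_j$ where $f_j=0$. Where $f_j>0$,
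$$E\{(1+u)\tau\}=Q_1(t-\omega_jf_j)(1+\omega_jr^{s-1}\psi)=Q_1\{t-\omega_j\chi(t/h)f_j\}.$$
The correlation of the signs thus hides the displacement of the boundary except where $|t|\le h$. By (A.3), the expected contribution of all isolated records is at most $Cn\int\chi(t/h)^2f_j^2\le Cc_0^2$.

*Larger components.* A component without outcomes contributes nothing, since the law of the $\eta_k$ does not depend on $\omega$. Let $S$ be a component of size $k\ge2$ that contains an outcome. Its likelihood factors as $F(\eta)G_\omega(\xi)$, according to the two factors of $L_i$.

Replacing $G_\omega$ by $G_{\omega'}$ changes the averaged likelihood by at most $C^k\sum_{i\in S}f_j(X_i)$. Now condition on the signs not attached to $j$. Switching the remaining pairs between independent and equal changes the average by a covariance, which is bounded by the product of the oscillations of the two factors. With $\psi_j=\psi\,1(f_j>0)$, these oscillations are at most $C^k\sum_{i\in S}|\psi_j(X_i)|$ and $C^kr^s$.

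Both averaged likelihoods are at least $4^{-k}$. The contribution of $S$ is therefore at most $C^k\sum_{i\in S}\Psi(X_i)^2$, where $\Psi=f_j+r^s|\psi_j|$. Since $r^s|\psi_j|\le Cc_0\epsilon r/|t|$ and $\psi_j=0$ for $|t|\le h/2$,
$$\int\Psi^2\le Cc_0^2\epsilon^2\sigma^{d-1}(H+r^2/h)\le Cc_0^2\epsilon^2\sigma^{d-1}r^2/h .$$

There are at most $n\binom N{k-1}$ sets of $k$ records that include an outcome. A connected set contains one of the $k^{k-2}$ possible spanning trees. Given the position of one vertex, a specified tree is present with probability at most $(4r)^{d(k-1)}$. The expected contribution of all larger components is thus at most
$$\sum_{k\ge2}C^kn\binom N{k-1}k^{k-1}(4r)^{d(k-1)}\int\Psi^2\ \le\ CnNr^d\int\Psi^2\ \le\ Cc_0^2 .$$
The first inequality uses $k^{k-1}/(k-1)!\le e^k$ and $Nr^d\to0$. The second uses $Nr^{d+2}=h^2$ and (A.3).

If instead $\epsilon_1\le\epsilon_0$, then $h=H$. In this case take $\pi=1/2$ and $\tau=Q_1(t-f_\omega)$, with no signs. The squared Hellinger distance is at most $Cn\int f_j^2\le Cc_0^2$.

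*Conclusion for (i).* Choose $c_0$ so that neighboring mixtures are within $1/2$ in total variation. The sets $E_j=\{0<t<c_0\epsilon\varphi_j(z)\}$ are disjoint, and for $x\in E_j$ membership in $D_0$ determines $\omega_j$. The indicator $1(x\in\hat D)$ is therefore a test of $\omega_j$. For uniformly distributed $\omega$, its error probability is at least $1/4$. Integrating over $x$ shows that the average of $E|\hat D\triangle D_0|$ is at least $\sum_j|E_j|/4\ge c\epsilon$.

*Submodel (ii).* Use the preceding construction with $3n$ outcomes and $6N$ records, which changes $\epsilon$ only by a constant factor. With probability $1-O(e^{-cn})$, there are $n$ treated records with outcomes and $N-n$ further treated records. Their covariates are independent with density $\pi/\int\pi$, which satisfies (C2), and the observed outcomes are values of $Y_1$.

Assign each of these records a new treatment by a fair coin, and replace the outcome by zero if the new treatment is zero. This produces a sample from submodel (ii) with the same $\tau$. Any estimator for (ii) therefore gives one for (i) with risk larger by at most $O(e^{-cn})$, and the bound follows. ∎

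### A.6 Proof of Theorem 3

We ignore the rounding of $N$, which affects only constants. Put $h_0=\epsilon_0^{1/s}$, so that $nh_0\epsilon_0^{2+\rho}=1$ and $N=h_0^{-d_0}$. Since $B_j\{1/(n\epsilon^{2+\rho})\}$ decreases in $\epsilon$, we have $\epsilon_j\le\epsilon_0$ if and only if $B_j(h_0)\le h_0^s$. Comparing powers of $h_0$ gives
$$\epsilon_1\le\epsilon_0\iff a\ge\frac{(s-1)(d-d_0)}{d+2},\qquad \epsilon_2\le\epsilon_0\iff a\ge\frac{(s-1)(d-d_0)}{d+d_0}.$$
Because $d_0>2$ and $a>0$, the first condition implies the second. Under (8), Theorems 1 and 2 and Lemma 1 therefore give matching bounds. If (8) fails, $\epsilon_1/\epsilon_0$ is a positive power of $n$, and Theorem 2 completes the proof. ∎
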